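# Spatial maps without bumps in short-range place-cell networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The place-cell network of Monasson and Rosay is studied with short-range connections: $N$ neurons store a fixed number $L\ge2$ of random one-dimensional maps, with $k$ neighbors per neuron in each map and $1\ll k\ll N$ (both powers of two). At every positive temperature in the liquid–vapor coexistence region, we prove that retrieving a map and forming a bump of activity are different phenomena. (1) The network selects one map and stays in it for a time exponential in $N$, even if $k$ is a large constant. (2) The activity forms a single bump if $k^3>CN\log k$. If $k^3\ll N$, crosstalk breaks the bump into fragments, and the large-scale profile is flat in every map. One map can hold a bump with $k$ of order $\log N$; a second map raises this requirement to $N^{1/3}$, up to a logarithmic factor.

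---

In 1975 Y. Imry and S.-k. Ma argued that a weak random field breaks a low-dimensional ferromagnet into domains [1], a prediction later proved by Aizenman and Wehr [2]. Here we show that the same thing happens in an attractor neural network with no external field. The disorder is produced by the network's own activity, through the connections that store its other memories.

The model is that of Monasson and Rosay [3,4]. Each of $N$ place cells is active ($\sigma_i=1$) or silent ($\sigma_i=0$), and inhibition fixes the number of active cells to $\lfloor fN\rfloor$. We write $f$ for $\lfloor fN\rfloor/N$, and $\bar\sigma=\sigma-f$. In map $A=1,\dots,L$, cell $i$ has its place field at site $\pi^A(i)$ of a ring of $N$ sites. The permutations $\pi^A$ are independent and uniform. Each site is coupled to its $k=2R$ nearest neighbors:

$$J_{xy}=\frac1k\quad\text{if }0<|x-y|\le R,\qquad J_{xy}=0\quad\text{otherwise}.$$

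For a matrix $K$ on the ring, $K_A$ denotes the matrix $(K_{\pi^A(i)\pi^A(j)})$ on the neurons. The energy and the Gibbs measure are

$$E(\sigma)=-\frac12\sum_{A=1}^L\langle\bar\sigma,J_A\bar\sigma\rangle,\qquad \mu(\sigma)=\frac{e^{-E(\sigma)/T}}Z .\tag{1}$$

Up to an additive constant this is the energy of [4], with $E$ and $T$ measured in units of $w=k/N$. To avoid rounding, $N$, $k$ and all averaging lengths are powers of two.

The theory of [4] is developed at fixed $w$. Retrieving a map then means having a bump of activity in it, and a transition is a jump of the bump to another map. Monasson and Rosay observe that their couplings resemble a small-world network, since the other maps act as random long-range links, and that the bump survives this disorder. A small-world network, however, has $k\ll N$. We therefore ask: **how many neighbors does a neuron need for the bump to survive, and is the map lost together with the bump?**

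For $1\ll k\ll N$, the Lebowitz–Penrose theory [5] describes a single map through the double well

$$W(m)=T\,I(m)+\tfrac12m(1-m)-W_0,\qquad I(m)=m\log m+(1-m)\log(1-m),\tag{2}$$

where $W_0$ makes the minimum zero. For $T<1/4$ there are two minima, the vapor density $\rho_-$ and the liquid density $\rho_+=1-\rho_-$. Throughout, we fix

$$L\ge2,\qquad 0<T<\tfrac14,\qquad \rho_-<f<\rho_+ .\tag{3}$$

This is the coexistence region, where a bump is expected. For $f=0.1$ it is $T<0.182\ldots$, which contains the values $0.12$ and $0.14$ simulated in [4].

Cut the ring into consecutive arcs of $\ell$ sites, and let $\Pi^\ell$ average over each arc. The activity profile in map $A$ at resolution $\ell$ is $\rho^A_\ell=\Pi^\ell_A\sigma$. The arcs of length $R$ are called *bins*. For a union $U$ of bins of map $A$, let $s_U$ equal $\rho_+$ on $U$ and $\rho_-$ elsewhere. We say that $\sigma$ *$\delta$-retrieves map $A$ with support $U$* if, in Euclidean norm,

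$$\|\rho^A_R-s_U\|^2+\sum_{B\ne A}\|\rho^B_R-f\|^2\le\delta N .\tag{4}$$

Thus the activity separates into liquid and vapor in map $A$ and is flat in the other maps. There is a single bump when $U$ is one arc.

Let $\Omega_A$ be the set of configurations satisfying (4) for some $U$. We fix $0<\delta\le\frac19\min_\pm(\rho_\pm-f)^2$, so that the sets $\Omega_A$ are at Hamming distance of order $N$ from each other.

**Theorem 1 (maps persist).** *Under (3), there are $k_0,c>0$ such that, for $k_0\le k\le N/k_0$, the following holds with probability tending to one over the maps. The set $\bigcup_A\Omega_A$ has Gibbs measure at least $1-e^{-cN}$. For every $A$, any $\mu$-reversible Markov chain that exchanges at most one active and one silent neuron per step, started from $\mu(\cdot\,|\,\Omega_A)$, stays in $\Omega_A$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*

In the next two statements, probabilities refer to the maps and to $\sigma$ drawn from $\mu$.

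**Theorem 2 (the bump breaks up).** *Under (3), let $k\to\infty$, and let $\ell\le N$ satisfy $\ell/k^3\to\infty$. Then, in every map $A$,*

$$N^{-1}\|\rho^A_\ell-f\|^2\to0\quad\text{in probability.}$$

**Theorem 3 (number of fragments).** *Under (3), there is $C=C(L,T,f)$ with the following property. If $k\to\infty$ and $k/N\to0$, then with probability tending to one, $\sigma$ $\delta$-retrieves a map with a support made of at most*

$$1+C\,\frac{N\log k}{k^3}$$

*arcs. In particular, there is a single bump if $k^3>CN\log k$.*

For $k$ of order $N^\gamma$ with $0<\gamma<1$, there is therefore one bump if $\gamma>1/3$ and none if $\gamma<1/3$. In the latter case, the profile in the retrieved map is asymptotically two-valued at resolutions $R\le\ell\ll k^3/\log k$, and flat at resolutions $\ell\gg k^3$. The network remembers for an exponentially long time which environment it is in, but its activity does not concentrate around any position. By contrast, for $L=1$ the proof of Theorem 3 gives a single bump whenever $C\log N\le k\ll N$.

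The exponent has a simple heuristic explanation. A wall between liquid and vapor costs a free energy of order $k$. Through another map, each neuron samples $k$ random neurons, and so feels a field of order $k^{-1/2}$. A domain of $\ell$ neurons can gain $\sqrt{\ell/k}$ from this field, which pays for its walls when $\ell\approx k^3$.

This argument is not a proof, because the field depends on the configuration on which it acts. To prove Theorem 2 we modify the disorder. If the activity had a large-scale profile in map $A$, we could rearrange a few place fields of map $B$ to favor that profile, which would lower the free energy. We then cut ring $A$ into pieces and shuffle them. This costs little, and it hides the modification so well that the gain contradicts the concentration of the free energy. Theorem 3 also cuts and reassembles the ring, this time to remove walls. Both arguments rest on a free-energy estimate with error $O(N/k+k)$, which also yields Theorem 1. Complete proofs are given in the Supplemental Material below.

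Earlier studies of disorder in place-cell networks have addressed the phase diagram [3,6], the pinning of an intact bump [7,8], and its information content [9]. The closest rigorous results concern one-dimensional Kac models. Without disorder, domains are exponentially long in the interaction range [10]. Independent random fields shorten them to the square of the range [11], and the Kac–Hopfield model also forms domains [12]. Quantitative Imry–Ma theorems cover general local spin systems in independent external fields [13]. These results do not apply to (1), whose disorder is a nonlocal interaction. To our knowledge, neither the threshold $N^{1/3}$ nor the retrieval of maps without a bump has been established before.

The proofs borrow several ideas. Changing the disorder and the spins together in a Peierls argument is due to Ding and Zhuang [14]. The selection of one map is a version of the Friedgut–Kalai–Naor theorem [15]. We decompose the Gibbs measure by a Gaussian observation, following Eldan, and El Alaoui and Montanari [16]. Hiding a planted structure by a second-moment bound is familiar from community detection [17].

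It is natural to compare these results with the experiment of Jezek *et al.* [18], where maps were identified by correlating the activity with reference patterns. In our model, a flat large-scale profile in every map does not imply that no map is retrieved. For $1\ll k\ll N^{1/3}$ the retrieved map remains visible in the coactivity of cells with nearby place fields. We do not claim that the hippocampus operates in this regime, and the simulations of [4], with $N=1000$ and $k=50$, have $k^3\gg N$. The theorems instead limit the size of an environment at given connectivity and activity. A single equilibrium bump cannot be maintained on a ring much longer than $k^2$ connection ranges.

Several questions remain open. We have not settled the window between $k^3\approx N$ and $k^3\approx N\log k$, and we expect the logarithm to be removable. Theorem 2 requires $k\to\infty$, however slowly. It would also be interesting to let $L$ grow with $N$, and to treat two-dimensional maps, for which the Imry–Ma balance is marginal.

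---

# Supplemental Material

## I. Notation and standard inequalities

Put $\beta=1/T$ and

$$v=N/k+k .$$

We have $v\ge2\sqrt N$, and in all three theorems $v/N$ may be assumed as small as needed. Constants $C,c>0$ may depend on $L,T,f$ and on auxiliary constants already chosen, but never on $N$ or $k$.

Bins are divided into *blocks* of $\varepsilon k$ sites, where $\varepsilon$ is a small fixed power of two. We write $\Pi=\Pi^{\varepsilon k}$.

Let $\phi(m)=(m-\rho_-)(m-\rho_+)$. The minima of $W$ are nondegenerate, so $W$, $\phi^2$ and the squared distance to $\{\rho_-,\rho_+\}$ are comparable on $[0,1]$. If $m\in[0,1]^N$ has mean $f$, then

$$T\sum_iI(m_i)=NF_0+\sum_iW(m_i)+\tfrac12\|m-f\|^2,\qquad F_0=W_0-\tfrac12f(1-f).\tag{S1}$$

The excess free energy of a profile $\rho$ on one ring is

$$\Phi(\rho)=\sum_xW(\rho_x)+\tfrac12\langle\rho,(1-J)\rho\rangle=\sum_xW(\rho_x)+\frac1{2k}\sum_{\text{links }xy}(\rho_x-\rho_y)^2 .$$

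A symmetric matrix $K$ on the ring is *local* if $|K_{xy}|\le C/k$, and $K_{xy}=0$ for $|x-y|>Ck$. Then $\|K\|\le C$ and $\|K\|_F^2+\sum_x|K_{xx}|\le Cv$. We use the list $\mathcal K=\{J,J^2,\Pi,K^{(0)},K^{(1)}\}$ of deterministic local matrices. The last two are defined in (S13).

We use three standard facts.

* **Hanson–Wright inequality [19].** If $\zeta$ has independent, centered, bounded coordinates and $\|K\|\le\gamma$, then
$$\log\mathbb E\exp\Big(\frac c\gamma\big|\langle\zeta,K\zeta\rangle-\mathbb E\langle\zeta,K\zeta\rangle\big|\Big)\le C\big(1+\|K\|_F^2/\gamma^2\big).$$
Here $c,C$ depend only on the bound on the coordinates.
* **Entropy inequality.** $\mathbb E_\nu g\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^g$.
* **Azuma's inequality for permutations.** If a function $g$ of a uniform permutation of $n$ objects changes by at most $a$ under each transposition, then $\log\mathbb Ee^{s(g-\mathbb Eg)}\le Cs^2na^2$.

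We also need the operator inequality

$$1-J\ge(1-\eta)(1-\Pi),\qquad\eta=C\sqrt\varepsilon,\tag{S2}$$

with an absolute constant $C$. To prove it, note that the symbol $\hat J(\xi)=R^{-1}\sum_{j=1}^R\cos j\xi$ satisfies $\hat J\le\pi/(k|\xi|)$ and $1-\hat J\ge c\min(1,k^2\xi^2)$ on $[-\pi,\pi]$. Split a vector as $x'+x''$, where $x'$ contains the frequencies $|\xi|\le1/(k\sqrt\varepsilon)$. The Poincaré inequality in each block gives

$$\|(1-\Pi)x'\|^2\le\varepsilon^2k^2\|\nabla x'\|^2\le C\varepsilon\langle x',(1-J)x'\rangle .$$

Also $\|x''\|^2\le(1-\pi\sqrt\varepsilon)^{-1}\langle x'',(1-J)x''\rangle$. The triangle and Cauchy–Schwarz inequalities now give (S2).

## II. Selection of one map

For a vector $z$, let $z^\circ$ denote $z$ minus its mean.

**Lemma 1.** *With probability tending to one, the following holds for every map $B$ and every $K\in\mathcal K$. Let each of $z,z'$ be a product of at most three $[-1,1]$-valued functions, each constant on the blocks of some map other than $B$. Then*

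$$|\langle z^\circ,K_Bz'^\circ\rangle|+\|K_Bz^\circ\|^2\le Cv .$$

*Proof.* The left side is convex in each factor, so it suffices to consider $\pm1$-valued factors. Given the other maps, there are at most $e^{Cv}$ choices.

Fix one choice. The pairs $(z_i,z_i')$ take at most four values and are placed on ring $B$ in uniform random order. This is independent sampling from their empirical law, conditioned on an event of probability at least $(N+1)^{-4}$. For independent sampling, apply Hanson–Wright to $K$ with the vectors $z^\circ\pm z'^\circ$, and to $K^2$ with $z^\circ$. For large $C'$, the left side exceeds $C'v$ with probability at most $e^{-cC'v}$. A union bound concludes the proof. ∎

For the rest of this section the maps satisfy Lemma 1. For $m\in[0,1]^N$ of mean $f$, write $x=m-f$ and

$$\mathcal F(m)=\sum_iW(m_i)+\tfrac12\Big\langle x,\Big(1-\sum_AJ_A\Big)x\Big\rangle .$$

**Lemma 2.** *Let $\varepsilon$ be small enough. For every such $m$ there are a map $A$ and a function $s$, with values $\rho_\pm$ and constant on the blocks of $A$, such that*

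$$\mathcal F(m)\ge c\big(\|m-s\|^2+\langle s,(1-J_A)s\rangle\big)-Cv .$$

*Proof.* Put $a_B=\Pi_Bx$ for every map $B$, and choose $A$ maximizing $\|a_A\|$. Let $y=x-a_A$ and $e=y-\sum_{B\ne A}a_B$.

For $B\ne A$, Lemma 1 bounds $\|a_B-\Pi_By\|$ and $\|J_Ba_A\|$ by $C\sqrt v$, and $|\langle a_A,J_Ba_A\rangle|$ by $Cv$. It also gives $|\langle a_B,a_{B'}\rangle|\le C\sqrt v\|a_B\|$ for $B'\ne B$. Together with (S2), this yields

$$\begin{aligned}
\langle x,(1-J_A)x\rangle&\ge(1-\eta)\|y\|^2,\\
\langle x,J_Bx\rangle&\le\|\Pi_By\|^2+\eta\|y\|^2+C\sqrt v\|y\|+Cv,\\
\|e\|^2&\le\|y\|^2-\sum_{B\ne A}\|\Pi_By\|^2+C\sqrt v\|y\|+Cv .
\end{aligned}\tag{S3}$$

Set $\Xi=\|\phi(m)\|+\|e\|$, and let $c_0,C_0$ denote constants independent of $\varepsilon$. By (S3),

$$\mathcal F(m)\ge c_0\Xi^2-L\eta\|y\|^2-Cv .\tag{S4}$$

We claim that

$$\|y\|\le C_0\Xi+C\sqrt v .\tag{S5}$$

Suppose first that $\|a_A\|\le|\phi(f)|\sqrt N/(2L)$. Since $|\phi'|\le1$ on $[0,1]$,

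$$|\phi(f)|\sqrt N\le\|\phi(m)\|+\|x\|\le\Xi+L\|a_A\|.$$

Hence $\Xi\ge c_0\sqrt N$, and (S5) follows from $\|y\|\le\sqrt N$.

Otherwise, fix $B\ne A$ and put $r=\sum_{B'\ne B}a_{B'}$. By Lemma 1, $\|r\|\ge\|\Pi_Ar\|\ge\|a_A\|-C\sqrt v\ge c_0\sqrt N$. The vector

$$r\,\phi(m-e)=r\,\phi(f+r)+\big((2f-1)r+2r^2\big)a_B+r\,a_B^2$$

has norm at most $C_0\Xi$. Apply $\Pi_B$, which commutes with multiplication by $a_B$. By Lemma 1, $\Pi_B$ replaces each of these polynomials in $r$ by its mean, with an error of norm at most $C\sqrt v$. Since $r$ has mean zero, we obtain

$$\big\|\,\text{constant}+2N^{-1}\|r\|^2a_B\,\big\|\le C_0\Xi+C\sqrt v .$$

The vector $a_B$ is orthogonal to constants, so $\|a_B\|\le C_0\Xi+C\sqrt v$. This proves (S5).

For small $\varepsilon$, (S4) and (S5) give $\mathcal F(m)\ge c(\|\phi(m)\|^2+\|y\|^2)-Cv$. Let $s$ round $\Pi_Am$ to the nearer of $\rho_\pm$. Then $\|m-s\|\le C(\|\phi(m)\|+\|y\|)$. The second line of (S3) gives $\langle x,(1-J_A)x\rangle\le2\mathcal F(m)+C(\|y\|^2+v)$. Finally, $\langle s,(1-J_A)s\rangle\le2\langle x,(1-J_A)x\rangle+4\|m-s\|^2$. ∎

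Let $Z(\mathcal S)$ be the partition function restricted to a set $\mathcal S$, and let $Z_0=e^{-\beta NF_0}$. With $\Phi$ evaluated on ring $A$, define

$$D_A(\sigma)=\Phi(\Pi_A\sigma)+\sum_{B\ne A}\sum_{K\in\mathcal K}|\langle\bar\sigma,K_B\bar\sigma\rangle| .$$

**Proposition 3.** *For every $t\ge0$ and every map $A$,*

$$Z\big(\min_BD_B\ge t\big)\le Z_0e^{Cv-ct},\qquad Z(D_A\le Cv)\ge Z_0e^{-Cv}.$$

*These bounds also hold for $L=1$.*

*Proof of the upper bound.* Draw $\sigma$ from the Gibbs measure conditioned on the set in question. Fix a small $\gamma>0$. Let $P$ project onto the span of the eigenvectors of all the $K_B$ whose eigenvalues exceed $\gamma$ in modulus. Its rank $d$ is at most $Cv/\gamma^2$.

Observe $Y=P\sigma+g$, where $g$ is an independent standard Gaussian vector in the range of $P$. Put $m=\mathbb E[\sigma|Y]$, $x=m-f$ and $\zeta=\sigma-m$. Conditional expectation minimizes the mean squared error, so $\mathbb E\|P\zeta\|^2\le d$. Let $\Delta$ be the mean relative entropy of the law of $\sigma$ given $Y$ with respect to the product of its marginals.

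Split each $K_B$ according to whether its eigenvalues exceed $\gamma$ in modulus. The large part contributes at most $C\|P\zeta\|^2$ to $|\langle\zeta,K_B\zeta\rangle|$. The small part has operator norm at most $\gamma$ and squared Frobenius norm at most $Cv$, and the moduli of its diagonal entries sum to at most $C(v+d)$. Hanson–Wright and the entropy inequality give

$$\mathbb E|\langle\zeta,K_B\zeta\rangle|\le C\gamma\Delta+C_\gamma v,\tag{S6}$$

where the first constant does not depend on $\gamma$. Likewise, Hoeffding's lemma gives

$$\mathbb E|\langle K_Bx,\zeta\rangle|\le\Delta+\mathbb E\|K_Bx\|^2+1 .\tag{S7}$$

Choose $(A,s)$ for $m$ by Lemma 2, and put $\Theta=\mathbb E[\|m-s\|^2+\langle s,(1-J_A)s\rangle]$. There are at most $e^{Cv}$ possible values of $s$, and $\mathbb E\|Y-Ps\|^2\le6d+3\Theta$. Gaussians maximize entropy at fixed second moment. The mutual information $\mathcal I$ between $\sigma$ and $Y$ therefore satisfies

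$$\mathcal I\le Cv+\frac d2\log\Big(6+\frac{3\Theta}d\Big).$$

For any $c'>0$, this is at most $c'\Theta+C_{c',\gamma}v$.

The entropy of $\sigma$ equals $\mathcal I-\mathbb E\sum_iI(m_i)-\Delta$. By (S1), Lemma 2 and (S6), for small $\gamma$ and $c'$,

$$\begin{aligned}
-T\log\frac{Z(\min_BD_B\ge t)}{Z_0}&=\mathbb E\mathcal F(m)+T\Delta-T\mathcal I-\frac12\sum_B\mathbb E\langle\zeta,J_B\zeta\rangle\\
&\ge c(\Theta+\Delta)-Cv .
\end{aligned}$$

It remains to show that $t\le C(\Theta+\Delta+v)$. The range of $P$ contains that of $\Pi_A$, so

$$\Phi(\Pi_A\sigma)\le C\big(\|P\zeta\|^2+\|m-s\|^2+\langle s,(1-J_A)s\rangle\big).$$

Since $\|x-s^\circ\|\le\|m-s\|$, Lemma 1 gives, for $B\ne A$,

$$|\langle x,K_Bx\rangle|+\|K_Bx\|^2\le C(v+\|m-s\|^2).$$

Now write $\bar\sigma=x+\zeta$ and use (S6) and (S7). The latter holds conditionally on $Y$, so it can be restricted to $B\ne A$. We obtain $t\le\mathbb ED_A\le C(\Theta+\Delta+v)$.

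*Proof of the lower bound.* Choose an arc of blocks of map $A$ and a profile $m$ of mean $f$ with the following properties. It is constant on the arc and on its complement, its two values are within $Ck/N$ of $\rho_+$ and $\rho_-$, and its sum on each part is an integer. Then $\Phi(m)\le Ck$.

Draw independent spins with means $m$, and put $x=m-f$, $\zeta=\sigma-m$. With probability at least $(N+1)^{-2}$, both sums take their mean values. Each such configuration has probability $e^{\sum_iI(m_i)}$ and satisfies $\langle J_Ax,\zeta\rangle=\langle(J_A-1)x,\zeta\rangle=O(k)$.

By Hanson–Wright, Hoeffding and Lemma 1, outside an event of probability $e^{-v}$, all the $|\langle\zeta,K_B\zeta\rangle|$ are at most $Cv$, and so are the $|\langle K_Bx,\zeta\rangle|$ with $B\ne A$. Hence at least $\frac12(N+1)^{-2}e^{-\sum_iI(m_i)}$ configurations have $D_A\le Cv$ and $E\le-\frac12\|x\|^2+Cv$. Now apply (S1). ∎

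By Proposition 3 we may fix $C_1$ such that the *typical sets* $\mathcal T_A=\{D_A\le C_1v\}$ satisfy

$$\mu\Big(\bigcup_A\mathcal T_A\Big)\ge1-e^{-v}.\tag{S8}$$

**Proof of Theorem 1.** For a bin $Q$ of map $A$, let $d_Q$ be the root-mean-square distance on $Q$ from $\rho=\Pi_A\sigma$ to the nearer of the constants $\rho_\pm$. All sites of a bin are linked. The terms of $\Phi$ inside $Q$ therefore sum to

$$\Phi_Q=\sum_{x\in Q}W(\rho_x)+\tfrac14\sum_{x\in Q}(\rho_x-\rho_Q)^2,$$

where $\rho_Q$ is the mean on $Q$. Thus, with a constant independent of $\varepsilon$,

$$R\,d_Q^2\le C\Phi_Q .\tag{S9}$$

Also $\|\rho^B_R-f\|^2\le\langle\bar\sigma,\Pi_B\bar\sigma\rangle$. So $D_A\le c\delta N$ implies $\sigma\in\Omega_A$. Let $\Omega^c$ be the complement of $\bigcup_B\Omega_B$. For large $k_0$, Proposition 3 gives

$$\mu(\Omega^c)/\mu(\Omega_A)\le e^{Cv-c\delta N}\le e^{-c\delta N/2}.$$

This proves the first assertion. At every time, the law of the chain is bounded by $\mu/\mu(\Omega_A)$, and its first step out of $\Omega_A$ lands in $\Omega^c$. A union bound over the steps proves the second assertion. ∎

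## III. Fluctuations of the free energy

Fix a map $A$ and label the neurons by their sites in it. The remaining disorder $\omega=(\pi^B)_{B\ne A}$ consists of independent uniform permutations. Define

$$X=\tfrac12\sum_{B\ne A}\langle\bar\sigma,J_B\bar\sigma\rangle,\qquad V=\sum_{B\ne A}\|J_B\bar\sigma\|^2 .$$

For a large constant $\lambda\ge C_1+1$, truncate the crosstalk by setting

$$G=\max\big\{-\lambda v,\ \min(X,\lambda v)-(V-\lambda v)_+\big\},$$

$$\Psi(\omega)=\log\sum_\sigma\exp\beta\big(\tfrac12\langle\bar\sigma,J\bar\sigma\rangle+G\big).$$

We have $G=X$ whenever $|X|,V\le\lambda v$, in particular on $\mathcal T_A$.

**Lemma 4.** *If $\lambda$ is large enough, then $e^\Psi\le2Z$ on the event of Lemma 1. Moreover,*

$$\log\mathbb Ee^{s(\Psi-\mathbb E\Psi)}\le Cs^2v\quad(s>0),\qquad\operatorname{Var}\Psi\le Cv .\tag{S10}$$

*Proof.* We have $G\le\max(X,-\lambda v)$. Proposition 3 for one map gives $e^\Psi\le Z+e^{-\beta\lambda v}Z_0e^{Cv}$. Since $Z\ge Z_0e^{-Cv}$, the first assertion follows.

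Exchange the neurons at sites $y,y'$ of map $B$, and denote the new quantities by $G'$ and $\Psi'$. If $V\ge3\lambda v$, then $G$ takes its minimum value, so $(G-G')_+=0$. Otherwise,

$$(G-G')_+\le C(h_y+h_{y'}+1/k),\qquad h=|J_B\bar\sigma|+|J_B^2\bar\sigma|,$$

where $h$ is read on ring $B$ and $\|h\|^2\le4V\le12\lambda v$. By Jensen's inequality, $\Psi-\Psi'$ is at most the average of $\beta(G-G')$ under the measure defining $\Psi$. Hence, for every $\omega$,

$$\frac1N\sum_{B\ne A}\sum_{y<y'}(\Psi-\Psi')_+^2\le Cv .$$

The modified logarithmic Sobolev inequality for random transpositions [20], tensorized over the maps, states that every positive function $g$ satisfies

$$\operatorname{Ent}g\le\frac CN\sum_{B\ne A}\sum_{y<y'}\mathbb E\big[(g-g')(\log g-\log g')\big].$$

Taking $g=e^{s\Psi}$ gives $\operatorname{Ent}e^{s\Psi}\le Cs^2v\,\mathbb Ee^{s\Psi}$. Integrating in $s$ (Herbst's argument) gives the first bound in (S10). Letting $s\to0$ gives the second. ∎

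## IV. Fragmentation of the bump

We prove Theorem 2. Here $k^3\ll N$, so $v\sim N/k$.

On $\mathcal T_A$, the other maps satisfy $\|\rho^B_\ell-f\|^2\le C_1v=o(N)$. Suppose that the theorem fails. By (S8), there are a map $A$, a constant $a>0$ and a subsequence along which

$$\mathbb E\,\mu\big(\mathcal T_A\cap\{\|\Pi^\ell_A\bar\sigma\|_1\ge aN\}\big)\ge3a .$$

### A. Choice of a profile

Fix $B\ne A$ and number its bins consecutively. For each configuration in the event above, the sign $u$ of $\Pi^\ell_A\bar\sigma$ satisfies $\langle u,\bar\sigma\rangle\ge aN$. For some parity $\chi\in\{0,1\}$, the neurons in the $B$-bins of parity $\chi$ contribute at least $aN/2$ to this sum. Let $\mathcal S(u,\chi)$ be the set of configurations in $\mathcal T_A$ with this last property.

There are at most $2^{N/\ell+1}$ pairs $(u,\chi)$. Put $p=a\,2^{-N/\ell-1}$. By Lemma 4, Chebyshev's inequality and the pigeonhole principle, there are a deterministic pair $(u,\chi)$ and an event $\mathcal E$ of probability at least $p$ on which

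$$Z(\mathcal S)\ge\tfrac p2\,e^\Psi,\qquad\Psi\ge\mathbb E\Psi-C\sqrt v,\tag{S11}$$

where $\mathcal S=\mathcal S(u,\chi)$.

Let $t=(\ell/k^3)^{1/3}N/\ell$ and $\theta=\sqrt{t/v}$. Let $M$ be a power of two within a factor two of $(\ell/k^3)^{1/2}N/\ell$. Then

$$1\le N/\ell\ll t\ll M,\qquad\theta k\to0,\qquad N/\ell+\sqrt v+Mk\ll\theta v .\tag{S12}$$

### B. Planting the profile in map $B$

Group the $B$-bins of parity $\chi$ into $N/(2k)$ couples $(Q,Q')$, with indices $(4j+\chi,\,4j+\chi+2)$. Distinct bins of this parity are not linked in map $B$. Put $\alpha=\Lambda/\sqrt R$, where $\Lambda$ is a large constant. Independently for each couple, do the following.

1. Draw a uniform bijection $y\mapsto y'$ from $Q$ to $Q'$, and a uniform sign $\xi$.
2. With probability $1-\theta$, leave the couple unchanged.
3. Otherwise, reassign the neurons $i,i'$ occupying each pair of sites $y,y'$, independently over the pairs. Put $i$ at $y$ and $i'$ at $y'$ with probability $\frac12[1+\xi\alpha(u_i-u_{i'})/2]$, and use the opposite order otherwise.

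Call the new disorder $\omega'$.

Fix $\sigma\in\mathcal S$, and let $\tau$ be $\bar\sigma$ read on ring $B$. Write $\tau(Q)=\sum_{y\in Q}\tau_y$, and similarly $u(Q)$. Let $g_y=\sum_zJ_{yz}\tau_z$, the sum being over the bins of the other parity. The part of $X$ that depends on the assignment within one couple is

$$\frac{(\tau(Q)-\tau(Q'))^2}{4k}+\sum_{y\in Q\cup Q'}\tau_yg_y .$$

After reassignment, the mean value at $y\in Q$ is $\frac12(\tau_y+\tau(Q')/R)$, and symmetrically on $Q'$. Let $H$ be the value of $\tau(Q)-\tau(Q')$ after reassignment. The mean change of $X$ is then

$$\theta\Big(\sum_{\text{couples}}\frac{\mathbb EH^2}{4k}-\langle\tau,K^{(\chi)}\tau\rangle\Big),$$

where

$$\begin{aligned}
\langle\tau,K^{(\chi)}\tau\rangle=\sum_{\text{couples}}\Big[&\frac{(\tau(Q)-\tau(Q'))^2}{4k}+\frac12\sum_{y\in Q}\Big(\tau_y-\frac{\tau(Q')}R\Big)g_y\\
&+\frac12\sum_{y\in Q'}\Big(\tau_y-\frac{\tau(Q)}R\Big)g_y\Big].
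\end{aligned}\tag{S13}$$

This defines a local matrix that depends on neither $u$ nor $\Lambda$. Its quadratic form is at most $C_1v$ on $\mathcal T_A$.

On the other hand,

$$\mathbb E[H|\xi]=\frac{\xi\alpha}2\Big[\sum_{y\in Q\cup Q'}u_y\tau_y-\frac{u(Q)\tau(Q')+u(Q')\tau(Q)}R\Big].$$

Summed over the couples, the bracket is at least $aN/2-\sqrt N\|\Pi_B\bar\sigma\|\ge aN/3$. By Cauchy–Schwarz, $\sum\mathbb EH^2\ge\Lambda^2a^2N/9$. We fix $\Lambda$ so large that the mean change of $X$ is at least $2\theta v$.

The truncation has a negligible effect. If $n$ couples are reassigned, $X$ and $V$ change by at most $Ckn$. The new values therefore satisfy $G\ge X-2(Ckn-v)_+$. Since $\mathbb E(kn)=\theta N/2=o(v)$,

$$\mathbb E(Ckn-v)_+\le C\operatorname{Var}(kn)/v\le C\theta k^2=o(\theta v).$$

Thus $G$ increases by at least $\theta v$ on average, for every $\sigma\in\mathcal S$. Restrict the sum defining $\Psi(\omega')$ to $\mathcal S$. Jensen's inequality and (S11) give, on $\mathcal E$,

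$$\mathbb E[\Psi(\omega')\,|\,\omega]\ge\mathbb E\Psi-C\sqrt v+\log(p/2)+\beta\theta v .$$

Now cut ring $A$ into $M$ equal arcs and permute them uniformly at random. Denote this permutation of the sites by $S$, and put $\omega''=\omega'\circ S$. Only $O(Mk^2)$ links of weight $1/k$ are cut or created, so $|\Psi(\omega'')-\Psi(\omega')|\le CMk$.

Let $\mathbb Q$ be the law of $\omega''$ when $\omega$ is conditioned on $\mathcal E$. By (S12),

$$\mathbb E_{\mathbb Q}\Psi-\mathbb E\Psi\ge(\beta-o(1))\,\theta v .\tag{S14}$$

### C. The shuffle hides the planting

Fix the bijections, and let $\hat u_y=(u_y-u_{y'})/2$, with $u$ read on ring $B$. If $\omega$ is uniform, $\omega'$ has density

$$\mathcal L_u=\prod_{\text{couples}}\Big[1-\theta+\frac\theta2\sum_{\xi=\pm1}\prod_{y\in Q}(1+\xi\alpha\hat u_y)\Big].$$

Given $S$, the density of $\omega''$ is $\mathcal L_{u\circ S}$. Hence $\mathbb Q$ has density at most $\overline{\mathcal L}/p$, where $\overline{\mathcal L}$ is the average of $\mathcal L_{u\circ S}$ over $S$ and the bijections. By Jensen's inequality, we may keep the bijections fixed when bounding its second moment.

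Let $u^1,u^2$ be two independent shuffles of $u$. For each couple put $q=R^{-1}\sum_{y\in Q}\hat u^1_y\hat u^2_y\in[-1,1]$, and let $\overline{q^2}$ be the average of $q^2$ over the couples. Given the unordered pairs of neurons at the sites $\{y,y'\}$, their orders are independent and uniform. Averaging over these orders gives

$$\mathbb E\overline{\mathcal L}^{\,2}\le\mathbb E\prod_{\text{couples}}\big[1+\theta^2(\cosh(\Lambda^2q)-1)\big]\le\mathbb E\exp\big(Ct\,\overline{q^2}\big).$$

Given $u^1,u^2$, each $q$ has variance $O(1/k)$. Its mean is half the empirical covariance of $u^1$ and $u^2$, up to $O(1/N)$. Because $u$ is constant on each of the $M$ shuffled arcs, that covariance has mean square $O(1/M)$. Therefore $\mathbb E\overline{q^2}\le C(1/k+1/M)$.

A transposition in $\pi^B$ changes $\overline{q^2}$ by $O(1/N)$, and a transposition of two shuffled arcs changes it by $O(1/M)$. Azuma's inequality yields

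$$\log\mathbb E\overline{\mathcal L}^{\,2}\le Ct\Big(\frac1k+\frac1M\Big)+\frac{Ct^2}M=o(t).$$

For any fixed $\gamma>0$, Jensen's inequality, Cauchy–Schwarz and (S10) now give

$$\gamma\theta\,(\mathbb E_{\mathbb Q}\Psi-\mathbb E\Psi)\le\log\frac1p+\frac12\log\mathbb E\overline{\mathcal L}^{\,2}+C\gamma^2\theta^2v=(C\gamma^2+o(1))\,t .$$

By (S14), the left side is at least $(\gamma\beta-o(1))t$. This is a contradiction for small $\gamma$, and Theorem 2 is proved. ∎

## V. Number of fragments

We prove Theorem 3. Constants are chosen in this order: a small $\kappa$ with $1/\kappa$ an integer, then $\varepsilon$, $C_1$, $\lambda$, and a large $C_2$. Put

$$M_0=\max\big(2,\ C_2Nk^{-3}\log k\big).$$

Since $k^2/v\ge\frac12\min(k^3/N,k)$, for large $k$ we have

$$M_0k^2/v\ge\tfrac12C_2\log k .\tag{S15}$$

### A. Walls

Let $\sigma\in\mathcal T_A$ and $\rho=\Pi_A\sigma$. Call a bin *liquid* if $\rho$ is within root-mean-square distance $\kappa$ of $\rho_+$ on it, *vapor* if the same holds for $\rho_-$, and *mixed* otherwise. By (S9), $\sum_QRd_Q^2\le Cv=o(N)$. There are thus $O(v/k)$ mixed bins. Since $\rho$ has mean $f$, liquid and vapor bins each make up a positive fraction of the ring.

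A *wall* is a run of mixed bins, possibly empty, with a liquid bin at one end and a vapor bin at the other. The ring then reads

$$U_1^+\,w_1\,U_1^-\,w_2\,U_2^+\cdots U_n^+\,w_{2n-1}\,U_n^-\,w_{2n}.$$

Each domain $U_j^+$ begins and ends with a liquid bin and contains no vapor bin, and conversely for $U_j^-$. For large $N$, $\sigma$ $\delta$-retrieves $A$ with support $\bigcup_jU_j^+$. It remains to bound $n$.

For a wall $w$ of $|w|$ bins, let $\Phi_w$ collect the terms of $\Phi$ that involve its sites. For an empty wall, use the links between its two flanking bins. Different walls use different terms. For small $\kappa$,

$$\Phi_w\ge c_0k\,(1+\kappa^2|w|),\tag{S16}$$

with $c_0$ independent of $\kappa$ and $\varepsilon$.

Indeed, each mixed bin contributes at least $c\kappa^2k$, by (S9). Moreover, among $w$ and its flanking bins, two adjacent bins $Q,Q'$ have different nearer constants. At least $R^2/2$ links join them, and each site belongs to at most $R$ of these. Hence

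$$\tfrac12R^2(\rho_+-\rho_-)^2\le3\sum_{\text{links }Q\text{–}Q'}(\rho_x-\rho_y)^2+3R^2(d_Q^2+d_{Q'}^2)\le C(k\Phi_w+\kappa^2k^2).$$

This gives $\Phi_w\ge ck$, and (S16) follows.

Suppose that $n\ge2$, and set

$$M=\sum_{j=2}^{2n-1}(1+|w_j|).$$

By (S16), $M\le Cv/k=o(N/k)$. Choose a *reservoir* of $\kappa^{-3}M$ bins such that each of them, and both its neighbors, is within root-mean-square distance $\kappa^3$ of $\rho_+$. This is possible because all but $O(v/k)$ liquid bins qualify. Let $\mathcal W$ be the union of the reservoir and the walls $w_2,\dots,w_{2n-1}$.

The *label* $\Gamma$ of $\sigma$ records the ends of the domains, the choice of $U_1^+$, and the reservoir. For given $M\ge M_0$, the number of labels is at most

$$\big(CN/(Mk)\big)^{CM}\le k^{CM}.\tag{S17}$$

### B. Removing all but two walls

Reassemble ring $A$ in the order

$$U_1^+\,(w_2\cdots w_{2n-1})\,U_2^+\cdots U_n^+\;w_1\;U_1^-\cdots U_n^-\;w_{2n}.$$

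Every neuron keeps its place fields in the other maps. Relabeling the neurons by their new sites gives a disorder $\omega_\Gamma$. For fixed $\Gamma$, it has the same law as $\omega$.

Next, spread the total activity in $\mathcal W$ as evenly as possible among its blocks, by a fixed rule. Let $\sigma'$ be any configuration with these block counts that agrees with $\sigma$ outside $\mathcal W$. Its block profile $\rho'$ is within $3\kappa^3$ of $\rho_+$ on $\mathcal W$.

Compare $\Phi(\rho')$ on the new ring with $\Phi(\rho)$ on the old one. The terms $\Phi_{w_2},\dots,\Phi_{w_{2n-1}}$ disappear. There are three possible increases, whose constants do not depend on $\kappa$ or $\varepsilon$:

* The new terms within $\mathcal W$, and between the reservoir and its neighbors, total at most $C\kappa^{-3}M\cdot\kappa^6k$.
* There are at most $2n$ other new junctions between bins of the same phase, each costing at most $C\kappa^2k$.
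* Replacing $U_1^+$ by $U_n^+$ to the left of $w_1$ changes that junction by at most $C\kappa k$.

By (S16), for small $\kappa$ there is $c_1>0$, independent of $\varepsilon$, such that

$$\Phi(\rho)-\Phi(\rho')\ge4c_1Mk .\tag{S18}$$

We now pass from profiles to configurations. Replacing spins by block averages changes the energy within a bin, or between two adjacent bins, by $O(\varepsilon k+1)$. Only $O(\kappa^{-3}M)$ such terms are affected by the operation, and the others cancel in the comparison.

The number of configurations on $\mathcal W$ with block profile $\rho$ is $\exp(-\sum_{\mathcal W}I(\rho_i)+O(M\log k))$, and the same holds for $\rho'$. The number of possible block profiles on $\mathcal W$ is $e^{O(M\log k)}$. Choose $\varepsilon$ small enough that, for large $k$, all these errors amount to a free energy of at most $c_1Mk$. By (S1) and (S18), the free energy due to map $A$ then decreases by at least $3c_1Mk$.

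### C. The crosstalk changes little

We have $\|\sigma'-\sigma\|^2\le|\mathcal W|\le Cv$. For large $\lambda$, both $\sigma$ and $\sigma'$ therefore satisfy $|X|,V\le\lambda v$, so $G=X$ for both.

Put $c_2=c_1/L$. We claim that, with probability tending to one,

$$\sum_{i\in\mathcal W}|(J_B\bar\sigma)_i|\le c_2Mk\tag{S19}$$

holds simultaneously for all $B\ne A$, all $M\ge M_0$, all unions $\mathcal W$ of at most $2\kappa^{-3}M$ bins of $A$, and all configurations with $V\le\lambda v$.

Sites where $|J_B\bar\sigma|\le c_2\kappa^3/2$ contribute at most $c_2Mk/2$. The field $J_B\bar\sigma$ varies by at most $2/k$ between adjacent sites of ring $B$. A $B$-bin containing a larger value therefore contributes at least $ck$ to $V$. Such bins form a union $\mathcal W'$ of at most $Cv/k$ bins, and it suffices to show that $|\mathcal W\cap\mathcal W'|\le c_2Mk/2$.

For fixed unions of bins, the probability that the intersection contains at least $j$ neurons is at most $\binom{|\mathcal W|}j(|\mathcal W'|/N)^j$. The failure probability is thus at most $(Cv/N)^{c_2Mk/2}$. There are at most $k^{CM}$ choices of $\mathcal W$ and $(CN/v)^{Cv/k}$ choices of $\mathcal W'$. Since $v/N\to0$, and $Mk\gg v/k$ by (S15), the sum over all choices and all $M\ge M_0$ tends to zero. This proves (S19).

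Applying (S19) to both configurations gives

$$|X(\sigma')-X(\sigma)|=\frac12\Big|\sum_{B\ne A}\langle J_B\bar\sigma+J_B\bar\sigma',\sigma'-\sigma\rangle\Big|\le c_1Mk .$$

Combine this with the gain $3c_1Mk$, and sum over the spins outside $\mathcal W$ and the block profiles inside it. For every label with $M\ge M_0$,

$$Z(\sigma\in\mathcal T_A\text{ with label }\Gamma)\le\exp\big(\Psi(\omega_\Gamma)-2\beta c_1Mk\big).\tag{S20}$$

### D. Conclusion

By (S10) and (S15), for each fixed label with $M\ge M_0$,

$$\mathbb P\big(\Psi(\omega_\Gamma)>\mathbb E\Psi+\tfrac12\beta c_1Mk\big)\le e^{-cM^2k^2/v}\le k^{-cC_2M}.$$

For large $C_2$, (S17) shows that none of these events occurs, with probability tending to one. Also, $M_0^2k^2/v\to\infty$, so Chebyshev's inequality gives $\Psi(\omega)\ge\mathbb E\Psi-\frac12\beta c_1M_0k$ with probability tending to one. Using (S20) and $e^\Psi\le2Z$, we obtain

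$$\mu(\sigma\in\mathcal T_A,\ n\ge2,\ M\ge M_0)\le2\sum_{M\ge2}k^{CM}e^{-\beta c_1Mk}\to0 .$$

By (S8), with probability tending to one, either $n=1$ or $2\le2n-2\le M<M_0$. In both cases $n\le1+C_2Nk^{-3}\log k$. This proves Theorem 3. ∎

For $L=1$ there is no crosstalk and $e^\Psi=Z$, so (S20) holds for every $M\ge2$. There are at most $N^{CM}$ labels for each $M$. The same sum then gives $n=1$ with probability tending to one whenever $C\log N\le k\ll N$, as stated in the main text.
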